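\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym,url}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\DD}{\mathcal{D}}
\def\bft{\mathbf{t}}
\def\bfu{\mathbf{u}}
\def\bfv{\mathbf{v}}
\def\bfw{\mathbf{w}}
\def\bfx{\mathbf{x}}
\def\bfy{\mathbf{y}}
\def\bfone{\mathbf{1}}
\def\bfalpha{{\boldsymbol\alpha}}
\def\bfbeta{{\boldsymbol\beta}}
\def\per{{\rm per}}
\def\tr{{\rm tr}}
\def\Ent{{\rm Ent}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\begin{trivlist}\item[]{\emph{Proof.}}}
               {\hfill$\Box$\end{trivlist}}

\begin{document}

\title{Sharp product bounds on the determinant \\ of an exponential matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound the determinant of $[e^{x_iy_j}]$ above and below by products of
optimal elementary factors, one for each pair of indices. The upper bound
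proves and strengthens a conjecture of L\'ev\^eque. We also improve,
strictly and for all nodes, both the geometric mean bound and the permanent
bound of Floater. Gaussian matrices are treated as an application.
\end{abstract}

\smallskip

\noindent {\em Math Subject Classification: }
15A15, 15B48, 26D15, 33C15, 65D05.

\section{Introduction}

Let $n\ge2$, let $x_1<\cdots<x_n$ and $y_1<\cdots<y_n$ be real, and form
the matrix
$$ A:=[e^{x_iy_j}]_{i,j=1,\ldots,n}. $$
Estimates of $\det(A)$ are needed in interpolation by exponentials and
Gaussians~\cite{BdM,Floater} and in harmonic analysis~\cite{GS}. Our aim is
to find explicit bounds that stay accurate however the nodes are placed.

We begin with what is known. The matrix $A$ is totally
positive~\cite{Pinkus}. With
$$ V(\bfx):=\prod_{i<j}(x_j-x_i),\qquad c_n:=\prod_{i=1}^n i!,\qquad
   z_{ij}:=(x_j-x_i)(y_j-y_i), $$
there are two natural ways to normalize its determinant,
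$$ I:=\frac{c_{n-1}\det(A)}{V(\bfx)V(\bfy)},\qquad
   P:=\frac{\det(A)}{e^{x_1y_1+\cdots+x_ny_n}}, $$
and they are related by
\begin{equation}\label{eq:PI}
 P=e^{-\bfx\cdot\bfy}\,I\prod_{i<j}\frac{z_{ij}}{j-i}.
\end{equation}
Here $I$ is the Harish-Chandra-Itzykson-Zuber integral~\cite{HC,IZ}, and
$P$ is the probability that $n$ independent Brownian bridges, from $x_i$ to
$y_i$ in unit time, do not meet~\cite{KM}.

For a permutation $\pi\in S_n$ let $\phi(\pi):=\sum_ix_{\pi(i)}y_i$, and
define the power means
$$ m_\nu:=\Big(\frac1{n!}\sum_{\pi\in S_n}e^{\nu\phi(\pi)}\Big)^{1/\nu}
   =\Big(\frac{\per[e^{\nu x_iy_j}]}{n!}\Big)^{1/\nu},\qquad \nu>0. $$
Their limit as $\nu\to0$ is the geometric mean
$m_0=e^{s(\bfx)s(\bfy)/n}$, where $s(\bfx):=x_1+\cdots+x_n$.
Bos and de Marchi~\cite{BdM} noted that $I$ lies between the smallest and
the largest of the numbers $e^{\phi(\pi)}$. Floater~\cite[Theorem 2]{Floater}
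replaced these by their geometric and arithmetic means.

\begin{theorem}[Floater]\label{thm:floater}
$$ m_0\le I\le m_1=\frac{\per(A)}{n!}. $$
\end{theorem}

If $\bfx$ is multiplied by a large factor, both $I/m_0$ and $m_1/I$ become
arbitrarily large. The true order of magnitude was found by Graczyk and
Sawyer~\cite[Theorem 3.1]{GS}: the quantity
$e^{-\bfx\cdot\bfy}I\prod_{i<j}(1+z_{ij})$ lies between two positive
constants, which depend on $n$ and are not specified. For recent work on
other root systems, again with unspecified constants, see
Langen~\cite{Langen}. An explicit product bound is conjectured in a note of
L\'ev\^eque~\cite{Leveque}, namely
\begin{equation}\label{eq:leveque}
 P\le\prod_{i<j}(1-e^{-z_{ij}}).
\end{equation}
The note records that this holds for $n=2,3$, and we know of no earlier
proof for $n\ge4$.

Our main result gives optimal product bounds on both sides. For an integer
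$d\ge1$ let
$$ E_d(z):=1+\frac zd+\frac{z^2}{d(d+1)}+\frac{z^3}{d(d+1)(d+2)}+\cdots. $$
This is Kummer's function ${}_1F_1(1;d;z)$, a normalized remainder of the
exponential series. For example, $E_1(z)=e^z$ and $E_2(z)=(e^z-1)/z$.

\begin{theorem}\label{thm:main}
$$ \prod_{i<j}\big(1-E_{j-i}(-z_{ij})\big)\;\le\;P\;\le\;
   \prod_{i<j}\Big(1-\frac1{E_{j-i}(z_{ij})}\Big). $$
The factors are optimal: for each $d\ge1$, if either $1-E_d(-z)$ or
$1-1/E_d(z)$ is replaced by a continuous function that is better at even
one point $z>0$, then the corresponding bound is false for $n=d+1$.
\end{theorem}

Simple estimates of $E_d$ then give (\ref{eq:leveque}), together with an
explicit form of the Graczyk-Sawyer estimate. Let $N:=\binom n2$.

\begin{corollary}\label{cor:simple}
$$ \prod_{i<j}\frac{z_{ij}}{z_{ij}+j-i}\;\le\;P\;\le\;
   \prod_{i<j}\min\Big\{\frac{z_{ij}}{j-i},\,1-e^{-z_{ij}}\Big\}, $$
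and consequently
$$ 1\le e^{-\bfx\cdot\bfy}\,I\prod_{i<j}\Big(1+\frac{z_{ij}}{j-i}\Big)\le2^N. $$
\end{corollary}

Thus the ratio of the two bounds in Theorem~\ref{thm:main} never exceeds
$2^N$. If $\bfx$ is replaced by $r\bfx$, this ratio tends to $1$ both as
$r\to0$ and as $r\to\infty$.

A second pair of product bounds uses the individual gaps
$\alpha_k:=x_{k+1}-x_k$ and $\beta_k:=y_{k+1}-y_k$. For $i<j$, let
$\theta^-_{ij}$ and $\theta^+_{ij}$ be the minimum and the maximum of
$\sum_{k=i}^{j-1}\alpha_k\beta_{\pi(k)}$ over the permutations $\pi$ of
$\{i,\ldots,j-1\}$. They are found by sorting the two lists of gaps in
opposite order and in the same order, respectively.

\begin{theorem}\label{thm:gaps}
$$ \prod_{i<j}\big(1-e^{-\theta^-_{ij}}\big)\le P\le
   \prod_{i<j}\big(1-e^{-\theta^+_{ij}}\big). $$
If either $\bfx$ or $\bfy$ is equally spaced, both bounds are equalities.
\end{theorem}

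Since $\theta^+_{ij}\le z_{ij}$, this too strengthens (\ref{eq:leveque}).

When all the $z_{ij}$ are small, Theorem~\ref{thm:floater} can be more
accurate than the product bounds, because its relative error is of second
order. Our last theorem improves on it for every choice of nodes. Let
$$ S(\bfx):=\sum_{i=1}^n\Big(x_i-\frac{s(\bfx)}n\Big)^2,\qquad
   \sigma:=\Big(\frac{S(\bfx)S(\bfy)}{n^2-1}\Big)^{1/2}. $$

\begin{theorem}\label{thm:means}
With $\nu:=2(\log n)/n$,
$$ \frac{e^\sigma}{1+\sigma}\,m_0\le I\le m_\nu. $$
No larger continuous function of $\sigma$ can replace $e^\sigma/(1+\sigma)$
for all $n$. For any fixed $\kappa\in(0,1)$, the upper bound with
$\nu=\kappa(\log n)/n$ is false for all large $n$.
\end{theorem}

We have $\sigma>0$ and $\nu\le2/e<1$, so both inequalities are strictly
stronger than those of Theorem~\ref{thm:floater}. In particular, the
arithmetic mean can be replaced by a power mean whose order tends to zero,
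and the best order is determined up to a factor $2+o(1)$. For $n=2$ the best
order is $1/3$, by Lin's inequality for the logarithmic mean~\cite{Lin}.
If $I_-$ and $I_+$ denote the best lower and upper bounds on $I$ given by
Theorems~\ref{thm:main} and~\ref{thm:means}, then for all nodes
$$ m_0<I_-\le I\le I_+<m_1\qquad\hbox{and}\qquad I_+\le2^NI_-. $$

To prove the product bounds we use Dodgson condensation to write $P$ as a
product of factors $1-e^{-\theta_{ij}}$, where $e^{\theta_{ij}}$ is a cross
ratio of four minors. Theorem~\ref{thm:gaps} follows because the mixed
Hessian of $\log I$ is doubly stochastic. The positivity of this Hessian is
a differential form of the monotonicity of ratios of Schur polynomials and
generalized Vandermonde determinants, due to Khare and Tao~\cite{KT}. The
main step towards Theorem~\ref{thm:main} is a two-sided differential
inequality for $\theta_{ij}$ under scaling (Lemma~\ref{lem:diff}). It uses
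the integral recursion on which Floater's proof is based.
Theorem~\ref{thm:means} is proved separately, by a sign-change argument and
a logarithmic Sobolev inequality. Gaussian matrices are discussed in
Section~\ref{sec:gauss}.

\section{The unitary matrix integral}

For $\bfu,\bfv\in\RR^m$, each with distinct entries, let
$$ \tau(\bfu;\bfv):=\frac{\det[e^{u_iv_j}]}{V(\bfu)V(\bfv)}, $$
and let $\tau:=1$ when $m=0$. The Harish-Chandra-Itzykson-Zuber
formula~\cite{HC,IZ} states that
\begin{equation}\label{eq:hciz}
 c_{m-1}\,\tau(\bfu;\bfv)=\int_{U(m)}
 \exp\tr\big({\rm diag}(\bfu)\,U\,{\rm diag}(\bfv)\,U^*\big)\,dU,
\end{equation}
with $dU$ the Haar probability measure and $c_0=1$. Hence $\tau$ extends to
a smooth positive function on $\RR^m\times\RR^m$. It is symmetric in the
entries of $\bfu$ and in those of $\bfv$, and with $\bfone:=(1,\ldots,1)$,
\begin{equation}\label{eq:shift}
 \tau(\bfu;\bfv)=\tau(\bfv;\bfu),\qquad
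 \tau(\bfu+c\bfone;\bfv)=e^{c\,s(\bfv)}\tau(\bfu;\bfv).
\end{equation}
We write, for example, $\tau(a,\bfu;p,\bfv)$ for its value when $a$ is
appended to $\bfu$ and $p$ to $\bfv$. Note that $I=c_{n-1}\tau(\bfx;\bfy)$,
which defines $I$ also when nodes coincide.

Comparing power series shows that, for real $\zeta$,
\begin{equation}\label{eq:Erec}
 E_d(\zeta)=1+\frac\zeta d\,E_{d+1}(\zeta),
\end{equation}
and, for $d\ge2$,
\begin{equation}\label{eq:Eint}
 E_d(\zeta)=(d-1)\int_0^1r^{d-2}e^{(1-r)\zeta}\,dr
 =\int_0^1\exp\big(\zeta(1-w^{1/(d-1)})\big)\,dw.
\end{equation}
The squared modulus of an entry of a Haar unitary matrix of order $n$ has
density $(n-1)(1-r)^{n-2}$ on $[0,1]$. So (\ref{eq:hciz}) gives
\begin{equation}\label{eq:rankone}
 c_{n-1}\,\tau(0,\ldots,0,1;\,0,\ldots,0,\zeta)=E_n(\zeta).
\end{equation}
All of our optimality claims will come from this example.

\section{A factorization of the determinant}

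\begin{lemma}\label{lem:cond}
For $\bfu,\bfv\in\RR^m$, $m\ge0$, and real $a,b,p,q$,
\begin{multline}\label{eq:cond}
 \tau(a,\bfu;p,\bfv)\,\tau(b,\bfu;q,\bfv)
 -\tau(a,\bfu;q,\bfv)\,\tau(b,\bfu;p,\bfv)\\
 =(b-a)(q-p)\,\tau(a,b,\bfu;p,q,\bfv)\,\tau(\bfu;\bfv).
\end{multline}
\end{lemma}

\begin{proof}
By continuity we may take the nodes to be distinct. Apply the
Desnanot-Jacobi identity (the $2\times2$ case of Sylvester's
identity~\cite[Chapter 1]{Pinkus}) to the last two rows and columns of the
exponential matrix with nodes $(\bfu,a,b)$ and $(\bfv,p,q)$. Then divide by
the Vandermonde factors, using
\begin{equation}\label{eq:VV}
 V(\bfu,a,b)V(\bfu)=(b-a)V(\bfu,a)V(\bfu,b)
\end{equation}
and its analogue for $\bfv,p,q$.
\end{proof}

For $i<j$, put $\bfu=(x_{i+1},\ldots,x_{j-1})$ and
$\bfv=(y_{i+1},\ldots,y_{j-1})$, and define
\begin{equation}\label{eq:theta}
 \theta_{ij}:=\log
 \frac{\tau(x_i,\bfu;y_i,\bfv)\,\tau(x_j,\bfu;y_j,\bfv)}
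      {\tau(x_i,\bfu;y_j,\bfv)\,\tau(x_j,\bfu;y_i,\bfv)}.
\end{equation}

\begin{lemma}\label{lem:factor}
$$ P=\prod_{i<j}\big(1-e^{-\theta_{ij}}\big). $$
\end{lemma}

\begin{proof}
Let $\Delta_{ij}$ be the principal minor of $A$ with indices $i,\ldots,j$,
and let $\Delta_{i+1,i}:=1$. By (\ref{eq:cond}) and (\ref{eq:VV}),
$$ 1-e^{-\theta_{ij}}
  =\frac{\Delta_{ij}/\Delta_{i,j-1}}{\Delta_{i+1,j}/\Delta_{i+1,j-1}}. $$
For fixed $j$, the product over $i=1,\ldots,j-1$ telescopes to
$\Delta_{1j}/(\Delta_{1,j-1}\Delta_{jj})$. The product of these over
$j=2,\ldots,n$ is $\Delta_{1n}/(\Delta_{11}\cdots\Delta_{nn})=P$.
\end{proof}

\section{The bounds of Theorem~\ref{thm:gaps}}

Divide (\ref{eq:cond}) by $b-a$ and let $b\to a$. The result is
\begin{equation}\label{eq:deriv}
 \frac{\partial}{\partial a}\log
 \frac{\tau(a,\bfu;q,\bfv)}{\tau(a,\bfu;p,\bfv)}
 =(q-p)\,\frac{\tau(a,a,\bfu;p,q,\bfv)\,\tau(\bfu;\bfv)}
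              {\tau(a,\bfu;p,\bfv)\,\tau(a,\bfu;q,\bfv)}.
\end{equation}

\begin{lemma}\label{lem:hessian}
For all $\bfu,\bfv\in\RR^m$, $m\ge1$, the matrix
$$ M(\bfu;\bfv):=\Big[\frac{\partial^2\log\tau(\bfu;\bfv)}
   {\partial u_k\,\partial v_l}\Big]_{k,l=1,\ldots,m} $$
is doubly stochastic, with positive entries.
\end{lemma}

\begin{proof}
Dividing (\ref{eq:deriv}) by $q-p$ and letting $q\to p$ shows that
$M_{11}>0$, and by symmetry all the entries are positive. By
(\ref{eq:shift}), $\sum_k\partial\log\tau/\partial u_k=s(\bfv)$.
Differentiating this in $v_l$ shows that column $l$ has sum $1$, and the
rows are treated in the same way.
\end{proof}

Now fix $i<j$, and let $\bfx^-:=(x_i,\ldots,x_{j-1})$ and
$\bfalpha:=(\alpha_i,\ldots,\alpha_{j-1})$, so that
$\bfx^+:=\bfx^-+\bfalpha=(x_{i+1},\ldots,x_j)$. Define $\bfy^\pm$ and
$\bfbeta$ similarly. By the symmetry of $\tau$,
\begin{equation}\label{eq:thetapm}
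 \theta_{ij}=\log\frac{\tau(\bfx^-;\bfy^-)\,\tau(\bfx^+;\bfy^+)}
                      {\tau(\bfx^-;\bfy^+)\,\tau(\bfx^+;\bfy^-)}
 =\bfalpha^T\overline M\bfbeta,
\end{equation}
where
$$ \overline M:=\int_0^1\!\int_0^1
   M(\bfx^-+r\bfalpha;\bfy^-+r'\bfbeta)\,dr\,dr'. $$
The matrix $\overline M$ is doubly stochastic, and hence a convex
combination of permutation matrices by the Birkhoff-von Neumann theorem.
Therefore $\theta^-_{ij}\le\theta_{ij}\le\theta^+_{ij}$, and
Lemma~\ref{lem:factor} gives Theorem~\ref{thm:gaps}. If all the $\alpha_k$
or all the $\beta_k$ are equal, then $\theta^-_{ij}=\theta^+_{ij}$.

\section{A multiple integral}

For $w_1<\cdots<w_{m+1}$, $m\ge1$, let
$R(\bfw):=[w_1,w_2]\times\cdots\times[w_m,w_{m+1}]$. In our notation, the
recursion of~\cite[Lemma 1]{Floater} (see also~\cite[(11)]{GS}) reads
\begin{equation}\label{eq:rec}
 V(\bfw)\,\tau(c,\bfu;\bfw)=\int_{R(\bfw)}
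 e^{c(s(\bfw)-s(\bft))}\,V(\bft)\,\tau(\bfu;\bft)\,d\bft,
\end{equation}
for $c\in\RR$ and $\bfu\in\RR^m$. For $c=0$ it is obtained by subtracting
consecutive columns of the determinant and writing the differences as
integrals, and the general case follows from (\ref{eq:shift}). We use it to
see the effect of appending an extreme node.

\begin{lemma}\label{lem:mono}
Let $p<v_1<\cdots<v_m<q$ and $c\in\RR$. In each of the variables
$u_1,\ldots,u_m$,
$$ \frac{\tau(c,\bfu;p,\bfv)}{\tau(\bfu;\bfv)}\ \hbox{ is non-increasing,}
 \qquad
 \frac{\tau(c,\bfu;q,\bfv)}{\tau(\bfu;\bfv)}\ \hbox{ is non-decreasing.} $$
\end{lemma}

\begin{proof}
Take $\bfw=(p,\bfv)$ in (\ref{eq:rec}). The first ratio is then an integral
of $\tau(\bfu;\bft)/\tau(\bfu;\bfv)$ against a non-negative weight that does
not depend on $\bfu$. On $R(\bfw)$ we have $t_l\le v_l$ for every $l$. By
Lemma~\ref{lem:hessian}, $\partial\log\tau/\partial u_k$ increases with each
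entry of the second argument of $\tau$, and so
$$ \frac{\partial}{\partial u_k}\log
   \frac{\tau(\bfu;\bft)}{\tau(\bfu;\bfv)}\le0. $$
This proves the first claim. For the second take $\bfw=(\bfv,q)$. Then
$t_l\ge v_l$ on $R(\bfw)$, and the inequality is reversed.
\end{proof}

\section{A differential inequality}

Let $d\ge2$, and suppose that
$$ a<u_1<\cdots<u_{d-1}<b,\qquad p<v_1<\cdots<v_{d-1}<q. $$
Put $z:=(b-a)(q-p)$. For $\bft\in\RR^d$ abbreviate
$$ \tau_p(\bft):=\tau(\bft;p,\bfv),\qquad \tau_q(\bft):=\tau(\bft;q,\bfv),
  \qquad H(\bft):=\log\frac{\tau_q(\bft)}{\tau_p(\bft)}, $$
and define
$$ \theta(r):=H(rb,r\bfu)-H(ra,r\bfu),\qquad r\ge0. $$
Thus $\theta(1)$ is a quantity of the form (\ref{eq:theta}) with $j-i=d$.

\begin{lemma}\label{lem:diff}
For $r>0$,
$$ (d-1)\big(1-e^{-\theta(r)}\big)\le rz-r\theta'(r)\le
   (d-1)\big(e^{\theta(r)}-1\big). $$
\end{lemma}

\begin{proof}
After rescaling $a,\bfu,b$ we may assume that $r=1$, and we write
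$\theta=\theta(1)$. For $\xi\in\{a,b\}$ let
$W_k(\xi):=\partial H(\xi,\bfu)/\partial u_k$. By (\ref{eq:shift}), the $d$
first partial derivatives of $H$ add up to $q-p$. Hence
$$ \frac{d}{dr}H(r\xi,r\bfu)\Big|_{r=1}
   =\xi(q-p)+\sum_{k=1}^{d-1}(u_k-\xi)W_k(\xi), $$
and subtracting the case $\xi=a$ from the case $\xi=b$ gives
$$ z-\theta'(1)=\sum_{k=1}^{d-1}T_k,\qquad
   T_k:=(b-u_k)W_k(b)+(u_k-a)W_k(a). $$
It is therefore enough to show that
\begin{equation}\label{eq:Tk}
 1-e^{-\theta}\le T_k\le e^\theta-1,\qquad k=1,\ldots,d-1.
\end{equation}

Fix $k$, put $c:=u_k$, and let $\bfw\in\RR^{d-2}$ be $\bfu$ with $u_k$
removed. By (\ref{eq:deriv}),
$$ W_k(\xi)=(q-p)\,\frac{\tau(c,c,\xi,\bfw;p,q,\bfv)\,\tau(\xi,\bfw;\bfv)}
   {\tau_p(\xi,\bfu)\,\tau_q(\xi,\bfu)}. $$
Since $(c,c,\xi,\bfw)$ is a rearrangement of $(c,\xi,\bfu)$, the same
function of order $d+1$ occurs in (\ref{eq:cond}) when $c,\xi$ take the
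place of $a,b$:
$$ \tau_p(c,\bfu)\tau_q(\xi,\bfu)-\tau_q(c,\bfu)\tau_p(\xi,\bfu)
  =(\xi-c)(q-p)\,\tau(c,c,\xi,\bfw;p,q,\bfv)\,\tau(c,\bfw;\bfv). $$
Eliminating it from the two equations, we obtain
\begin{equation}\label{eq:rho}
 (\xi-c)W_k(\xi)=\rho_p-\rho_q,\qquad
 \rho_p:=\frac{\psi_p(c)}{\psi_p(\xi)},\quad
 \rho_q:=\frac{\psi_q(c)}{\psi_q(\xi)},
\end{equation}
where
$$ \psi_p(\eta):=\frac{\tau(c,\eta,\bfw;p,\bfv)}{\tau(\eta,\bfw;\bfv)},\qquad
   \psi_q(\eta):=\frac{\tau(c,\eta,\bfw;q,\bfv)}{\tau(\eta,\bfw;\bfv)}. $$
Moreover,
$$ \rho_p/\rho_q=e^{H(\xi,\bfu)-H(c,\bfu)}. $$
By Lemma~\ref{lem:mono}, $\psi_p$ is non-increasing and $\psi_q$ is
non-decreasing. So $\rho_q\le1\le\rho_p$ when $\xi=b$, and
$\rho_p\le1\le\rho_q$ when $\xi=a$.

In both cases, (\ref{eq:rho}) expresses $|\xi-c|W_k(\xi)$ as a difference
$\rho_+-\rho_-$, where $0<\rho_-\le1\le\rho_+$ and
$\rho_+/\rho_-=e^{\delta_\xi}$, with
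$$ \delta_b:=H(b,\bfu)-H(c,\bfu)\ge0,\qquad
   \delta_a:=H(c,\bfu)-H(a,\bfu)\ge0. $$
This difference equals both $\rho_+(1-e^{-\delta_\xi})$ and
$\rho_-(e^{\delta_\xi}-1)$, and so
$$ 1-e^{-\delta_\xi}\le|\xi-c|W_k(\xi)\le e^{\delta_\xi}-1. $$
Now add the two cases. We have $\delta_a+\delta_b=\theta$, and on
$[0,\infty)$ the function $1-e^{-\delta}$ is subadditive while $e^\delta-1$
is superadditive. This proves (\ref{eq:Tk}).
\end{proof}

\section{The bounds of Theorem~\ref{thm:main}}

We claim that for all $i<j$,
\begin{equation}\label{eq:thetabounds}
 e^{\theta_{ij}}\le E_{j-i}(z_{ij})\qquad\hbox{and}\qquad
 e^{-\theta_{ij}}\le E_{j-i}(-z_{ij}).
\end{equation}
If $j-i=1$, then $\theta_{ij}=z_{ij}$ and both are equalities. Otherwise we
apply Lemma~\ref{lem:diff} with $d=j-i$ and $z=z_{ij}$. Choose a sign, and
let $C(r):=e^{\pm\theta(r)}$ and $\zeta:=\pm z$. For the plus sign we use
the left inequality of the lemma, and for the minus sign the right one. In
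either case we find
$$ rC'(r)\le r\zeta\,C(r)-(d-1)\big(C(r)-1\big), $$
which is equivalent to
$$ \frac{d}{dr}\Big(r^{d-1}e^{-r\zeta}C(r)\Big)\le(d-1)r^{d-2}e^{-r\zeta}. $$
The function $C$ is smooth on $[0,1]$ and $d\ge2$. Integrating over $[0,1]$
and using (\ref{eq:Eint}) therefore gives $C(1)\le E_d(\zeta)$, which is
(\ref{eq:thetabounds}). By Lemma~\ref{lem:factor}, both bounds of
Theorem~\ref{thm:main} follow.

For the optimality, use (\ref{eq:PI}) and (\ref{eq:Erec}) to put the bounds
in the form
$$ \prod_{i<j}E_{j-i+1}(-z_{ij})\le e^{-\bfx\cdot\bfy}I\le
   \prod_{i<j}\frac{E_{j-i+1}(z_{ij})}{E_{j-i}(z_{ij})}. $$
All three expressions are positive and continuous, even where nodes
coincide. Fix $z>0$ and let $\bfx=(0,\ldots,0,1)$.

If $\bfy=(-z,0,\ldots,0)$, then $z_{1n}=z$, the other $z_{ij}$ vanish, and
$\bfx\cdot\bfy=0$. By (\ref{eq:rankone}) the lower bound is attained, both
sides being $E_n(-z)$.

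If $\bfy=(0,\ldots,0,z)$, then $z_{in}=z$ for $i<n$ and the other $z_{ij}$
vanish. The upper product telescopes to $e^{-z}E_n(z)$, and by
(\ref{eq:rankone}) it is attained.

When $n=d+1$, the only pair with $j-i=d$ is $(1,n)$. An improvement of its
factor at the point $z$ is thus contradicted by strictly increasing nodes
close to one of these two configurations. This completes the proof of
Theorem~\ref{thm:main}.

To deduce Corollary~\ref{cor:simple}, let $z>0$. By (\ref{eq:Eint}) and
$E_1(\zeta)=e^\zeta$, the number $E_d(z)$ decreases with $d$ and $E_d(-z)$
increases with $d$. So (\ref{eq:Erec}) gives
$1-E_d(-z)\ge(z/d)E_d(-z)$, that is,
$$ 1-E_d(-z)\ge\frac z{z+d}. $$
It also gives
$$ 1-\frac1{E_d(z)}=\frac zd\,\frac{E_{d+1}(z)}{E_d(z)}\le\frac zd, $$
while $E_d(z)\le e^z$ implies $1-1/E_d(z)\le1-e^{-z}$. The last assertion of
the corollary follows from (\ref{eq:PI}) and $\min\{z/d,1\}\le2z/(z+d)$.

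\section{The lower bound of Theorem~\ref{thm:means}}

By (\ref{eq:hciz}), $I$ is the expected value of $e^T$, where
$T:=\sum_{i,j}x_iy_j|U_{ij}|^2$ and $U$ is Haar distributed. The matrix
$[|U_{ij}|^2]$ is doubly stochastic, and its law is invariant under
permutations of the rows and of the columns. Hence its entries have mean
$1/n$, and the covariance of $|U_{ij}|^2$ and $|U_{kl}|^2$ is a fixed
multiple of $(\delta_{ik}-1/n)(\delta_{jl}-1/n)$. The multiple is
$1/(n^2-1)$, because $|U_{11}|^2$ has variance $(n-1)/(n^2(n+1))$. So $T$
has mean $\mu:=s(\bfx)s(\bfy)/n$ and variance $\sigma^2>0$.

We also need the known fact that $T$ has a log-concave density $f$. To see
it, iterate (\ref{eq:rec}), starting from $\bfw=\bfx$. This gives
$$ V(\bfx)\,\tau(r\bfy;\bfx)=\int_{\Gamma}e^{r\ell},\qquad
  \ell:=\sum_{k=1}^ny_k\big(s(\bft^{k})-s(\bft^{k-1})\big),\qquad r\in\RR, $$
where $\bft^n:=\bfx$, $s(\bft^0):=0$, and $\Gamma\subset\RR^N$ is the convex
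polytope of arrays $(\bft^1,\ldots,\bft^{n-1})$ with
$\bft^k\in R(\bft^{k+1})$. Comparing moment generating functions, $T$ has
the law of the affine function $\ell$ at a uniform random point of $\Gamma$.
By the Brunn-Minkowski inequality, its density is log-concave.

We now compare $f$ with an exponential density, using the classical method
of sign changes~\cite{KN}. Let $\gamma:=\mu+\sigma$, and let
$g(t):=\sigma^{-1}e^{(t-\gamma)/\sigma}$ for $t<\gamma$ and $g(t):=0$
otherwise. This density also has mean $\mu$ and variance $\sigma^2$, so
$f-g$ annihilates quadratic polynomials.

On $(-\infty,\gamma)$ the function $\log f-\log g$ is concave, and $f$ has
compact support. So the set $\{t<\gamma:f(t)>g(t)\}$ is a bounded interval.
Call its endpoints $\gamma_1\le\gamma_2$, taking $\gamma_1=\gamma_2=\gamma$
if it is empty. With $\omega(t):=(t-\gamma_1)(t-\gamma_2)(t-\gamma)$, we then
have $\omega\,(f-g)\ge0$ everywhere. The error of quadratic interpolation to
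$e^t$ at $\gamma_1,\gamma_2,\gamma$ is $\omega(t)$ times the divided
difference $[\gamma_1,\gamma_2,\gamma,t]\exp$, which is positive. Therefore
$\int e^t(f-g)\,dt\ge0$, and
$$ I\ge\int e^tg(t)\,dt=\frac{e^{\mu+\sigma}}{1+\sigma}, $$
as required.

For the optimality, fix $\lambda>0$ and take the limiting nodes
$\bfx=(0,\ldots,0,1)$ and $\bfy=(-n\lambda,0,\ldots,0)$. Then
$m_0=e^{-\lambda}$ and $\sigma^2=\lambda^2(n-1)/(n+1)$. As $n\to\infty$, we
have $\sigma\to\lambda$, and by (\ref{eq:rankone}) and (\ref{eq:Eint}),
$$ I=E_n(-n\lambda)\to\int_0^1w^\lambda\,dw=\frac1{1+\lambda}. $$

\section{An entropy inequality on $S_n$}

From now on $\EE$ denotes the average over $S_n$, and
$\Ent(f):=\EE[f\log f]-\EE f\,\log\EE f$ for $f>0$. For $u:S_n\to\RR$ let
$\nabla_{ij}u(\pi):=u(\pi\circ(i\,j))-u(\pi)$, and define
$$ Lu:=\sum_{i<j}\nabla_{ij}u,\qquad
   \DD(u):=-\EE[u\,Lu]=\frac12\sum_{i<j}\EE(\nabla_{ij}u)^2. $$
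Let $C_n$ be the smallest constant such that $\Ent(u^2)\le C_n\DD(u)$ for
all $u>0$, with $C_1:=0$. Its order $(\log n)/n$ is known~\cite{DSC,LY}. We
need an explicit constant, and so we go through the induction of Lee and
Yau~\cite{LY}.

\begin{lemma}\label{lem:lsi}
$C_2\le1$, and $C_n\le2(\log n)/(n-1)$ for all $n\ge2$.
\end{lemma}

\begin{proof}
Let $\lambda_2:=1$ and $\lambda_n:=\log(n-1)/(n-2)$ for $n\ge3$. Diaconis
and Saloff-Coste~\cite[Theorem A.1]{DSC} showed that, for the uniform
measure on $\{1,\ldots,n\}$,
\begin{equation}\label{eq:complete}
 \Ent(h^2)\le n\lambda_n{\rm Var}(h)
 =\frac{\lambda_n}{2n}\sum_{k,l=1}^n\big(h(k)-h(l)\big)^2.
\end{equation}
Fix $i$ and let $h_i(k):=\EE[u^2\mid\pi(i)=k]^{1/2}$. The chain rule for
entropy gives
$$ \Ent(u^2)=\EE\,\Ent(u^2\mid\pi(i))+\Ent(h_i^2). $$
Each set $\{\pi(i)=k\}$ is a copy of $S_{n-1}$, so the first term is at most
$\frac12C_{n-1}\sum\EE(\nabla_{jl}u)^2$, the sum being over the pairs $j<l$
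that do not contain $i$.

For the second term, let $l\ne k$. The map $\pi\mapsto\pi\circ(i\,j)$, with
$j=\pi^{-1}(l)$, is a bijection from $\{\pi(i)=k\}$ to $\{\pi(i)=l\}$. By the
triangle inequality in $L^2$,
$$ \big(h_i(k)-h_i(l)\big)^2\le
   \EE\big[(\nabla_{i,\pi^{-1}(l)}u)^2\mid\pi(i)=k\big], $$
and then (\ref{eq:complete}) yields
$\Ent(h_i^2)\le\frac12\lambda_n\sum_{j\ne i}\EE(\nabla_{ij}u)^2$.

Summing over $i$, we obtain $nC_n\le(n-2)C_{n-1}+2\lambda_n$. In particular,
$C_2\le1$. Multiply by $n-1$, use $(n-1)\lambda_n\le1+\log(n-1)$, and
iterate. This gives
$$ n(n-1)C_n\le2\sum_{k=1}^{n-1}(1+\log k)
   \le2\int_1^n(1+\log t)\,dt=2n\log n. $$
\end{proof}

\section{The upper bound of Theorem~\ref{thm:means}}

We use the Dunkl kernel $K$ of $S_n$ with multiplicity one. The following
properties are standard; see~\cite{Rosler}, and~\cite{deJeu} for the
connection with (\ref{eq:hciz}). The function $K$ is smooth and positive on
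$\RR^n\times\RR^n$, it satisfies $K(0,\bfy)=1$ and
\begin{equation}\label{eq:dunkl}
 \frac{\partial K}{\partial x_i}(\bfx,\bfy)
 +\sum_{j\ne i}\frac{K(\bfx,\bfy)-K(\bfx_{(i\,j)},\bfy)}{x_i-x_j}
 =y_iK(\bfx,\bfy),
\end{equation}
where $\bfx_\pi:=(x_{\pi(1)},\ldots,x_{\pi(n)})$, and the average of
$K(\bfx_\pi,\bfy)$ over $\pi\in S_n$ is $I$.

As in~\cite{RdJ}, we study $K$ along rays. Let
$u=u_t(\pi):=K(t\bfx_\pi,\bfy)$. Multiplying (\ref{eq:dunkl}) by $x_i$,
summing over $i$, and evaluating at $t\bfx_\pi$, we find
\begin{equation}\label{eq:flow}
 \frac{\partial u}{\partial t}=\phi\,u+\frac1t\,Lu\quad(t>0),\qquad
 u_0=1,\qquad \EE u_1=I.
\end{equation}
Following Gross~\cite{Gross}, we differentiate a norm of $u$ whose exponent
depends on $t$. Let $t_0:=1-\nu/2$, and define
$$ r=r(t):=\begin{cases}1/2,&0\le t\le t_0,\\
   1-(1-t)/\nu,&t_0\le t\le1,\end{cases}
   \qquad \Lambda(t):=r\log\EE[u^{1/r}]. $$
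Then $\Lambda$ is continuous, $\Lambda(0)=0$ and $\Lambda(1)=\log I$. With
$f:=u^{1/r}/\EE[u^{1/r}]$, equation (\ref{eq:flow}) gives
\begin{equation}\label{eq:Lambda}
 \Lambda'(t)=\EE[f\phi]-r'(t)\,\Ent(f)
   +\frac{\EE[u^{1/r-1}Lu]}{t\,\EE[u^{1/r}]},\qquad t\ne0,t_0.
\end{equation}

By Lemma~\ref{lem:lsi}, $t_0C_n\le\nu$. Indeed, for $n\ge3$ we have
$t_0=1-(\log n)/n\le(n-1)/n$, and for $n=2$ we have
$t_0=1-(\log2)/2<\log2=\nu$. So for $0<t<t_0$, where $r'=0$, the last term
of (\ref{eq:Lambda}) is
$$ -\frac{\DD(u)}{t\,\EE[u^2]}\le-\frac{\Ent(f)}{\nu}. $$
For $t_0<t<1$ we have $r'=1/\nu$, and the last term is not positive, because
$1/r\ge1$ and
$$ \EE[u^{1/r-1}Lu]=-\frac12\sum_{i<j}
   \EE\big[\nabla_{ij}(u^{1/r-1})\,\nabla_{ij}u\big]. $$
On both intervals, therefore,
$$ \Lambda'(t)\le\EE[f\phi]-\frac{\Ent(f)}\nu
   =\frac1\nu\,\EE\Big[f\log\frac{e^{\nu\phi}}f\Big]
   \le\frac1\nu\log\EE[e^{\nu\phi}]=\log m_\nu, $$
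by Jensen's inequality and $\EE f=1$. Integrating over $[0,1]$ proves that
$I\le m_\nu$.

Finally, suppose instead that $\nu=\kappa(\log n)/n$ with $0<\kappa<1$. Put
$b:=1/\kappa$, and take the limiting nodes $\bfx=(0,\ldots,0,1)$ and
$\bfy=(0,\ldots,0,bn)$. Then $m_\nu^\nu=(e^{\nu bn}+n-1)/n<2$, and so
$\log m_\nu=o(n)$. On the other hand, restricting the first integral in
(\ref{eq:Eint}) to $r\le1/b$ shows that
$$ \log I=\log E_n(bn)\ge n(b-1-\log b), $$
and $b-1-\log b>0$. Hence $I>m_\nu$ for large $n$, and by continuity the
same holds for nearby distinct nodes. This completes the proof of
Theorem~\ref{thm:means}.

\section{Gaussian matrices}\label{sec:gauss}

Let $t_1<\cdots<t_n$, $h_k:=t_{k+1}-t_k$ and $\lambda>0$, and let
$$ B:=[e^{-\lambda(t_j-t_i)^2/2}]_{i,j=1,\ldots,n}. $$
Scaling rows and columns shows that $\det(B)=P$ for
$\bfx=\bfy=\sqrt\lambda\,\bft$. So Theorems~\ref{thm:main}
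to~\ref{thm:means} apply, with $z_{ij}=\lambda(t_j-t_i)^2$. Because
$\bfx=\bfy$, a better lower product is available.

\begin{corollary}\label{cor:gauss}
$$ \prod_{i<j}\Big(1-e^{-\lambda(t_j-t_i)^2/(j-i)}\Big)\le\det(B)\le
   \prod_{i<j}\Big(1-e^{-\lambda(h_i^2+\cdots+h_{j-1}^2)}\Big), $$
with equality on both sides for equally spaced points.
\end{corollary}

\begin{proof}
The upper bound is that of Theorem~\ref{thm:gaps}, since
$\theta^+_{ij}=\lambda(h_i^2+\cdots+h_{j-1}^2)$. For the lower bound, fix
$i<j$, let $d:=j-i$, and consider the kernel
$$ G(\bfu,\bfv):=c_{d-1}\,e^{-s(\bfu)s(\bfv)/d}\,\tau(\bfu;\bfv),
   \qquad\bfu,\bfv\in\RR^d. $$
By (\ref{eq:shift}) and (\ref{eq:hciz}), $G(\bfu,\bfv)$ is the average of
$e^{\tr(XY)}$, where $X$ and $Y$ are independent Haar conjugates of the
traceless parts of ${\rm diag}(\bfu)$ and ${\rm diag}(\bfv)$. The kernel
$e^{\tr(XY)}$ is positive semidefinite on Hermitian matrices, and so $G$ is
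positive semidefinite too. Hence
$G(\bfx^-,\bfx^+)^2\le G(\bfx^-,\bfx^-)\,G(\bfx^+,\bfx^+)$. By
(\ref{eq:thetapm}), this says that
$$ \theta_{ij}\ge\frac{(s(\bfx^+)-s(\bfx^-))^2}d
   =\frac{\lambda(t_j-t_i)^2}{j-i}, $$
and Lemma~\ref{lem:factor} gives the result. For equal spacing the two
products coincide.
\end{proof}

The lower bound on $\det(B)$ in~\cite[Corollary 1]{Floater} tends to $0$ as
$\lambda\to\infty$. Both bounds of Corollary~\ref{cor:gauss} tend to $1$,
which is the true limit.

As a small example, take $\bft=(0,1,3)$ and $\lambda=\log2$. Then
$A=[2^{t_it_j}]$ and $\det(A)=1024\det(B)=462$. Table~\ref{table:1} lists
the bounds on $\det(A)$, rounded outwards.

\begin{table}[ht]\centering
\begin{tabular}{l|c|c}
 & Lower bound & Upper bound\\ \hline
Theorem~\ref{thm:floater} (Floater) & 241 & 1617\\
Theorem~\ref{thm:means} & 353 & 1187\\
Theorem~\ref{thm:main} & 403 & 475\\
Theorem~\ref{thm:gaps} & 450 & 465\\
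Corollary~\ref{cor:gauss} & 458 & 465
\end{tabular}
\caption{Bounds on $\det(A)=462$.}\label{table:1}
\end{table}

\end{document}
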